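# Conservative learning beyond the infinite r.e. languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conservative learner keeps its hypothesis until the data contradict it. Jain and Sharma showed that this requirement, though restrictive in general, costs nothing when infinite r.e. languages are identified from positive data. This paper determines how far their theorem extends when finite languages are admitted according to their cardinality, or from a decidable family.

If the finite languages with cardinality in a set $S$ are admitted, the theorem survives exactly when $S$ consists of true stages of a recursive approximation to the halting problem. It therefore fails for every infinite r.e. set $S$, but holds for the busy beaver running times and for a co-r.e. set of upper density 1. When it fails, some identifiable collection forces every learner to violate conservativeness an unbounded number of times. These results determine all recursively invariant domains on which conservative learners have full power. There is also a set $S$ for which the theorem fails in general but still holds for monotonically identifiable collections.

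If the admitted finite languages form a decidable family, the theorem survives exactly when no machine identifies infinitely many limit points of that family.

## 1 Introduction

In Gold's model [Gol67], a machine reads the members of an unknown language, in arbitrary order, and must eventually settle on a grammar for it. No datum will ever contradict a conjecture that properly contains the language. A *conservative* machine, in the sense of Angluin [Ang80], gives up a conjecture only when it is contradicted, so it must avoid such overgeneralization altogether.

Angluin showed that conservativeness restricts computable learners. Jain and Sharma [JS98] compared it with generalization and specialization strategies for r.e. languages. They proved that conservative and weak-monotonic learners have the same power, and that some collections identifiable by monotonic and dual-monotonic learners are beyond that power. They also obtained the following result, their Corollary 20.

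> Every identifiable collection of *infinite* r.e. languages is conservatively identifiable.

This also follows from two results on set-driven learners, whose conjectures depend only on the set of data seen. Such learners suffice for infinite languages [OSW86], and whatever they identify is conservatively identifiable [KS95].

Later work confirmed that finite languages are the obstacle. Kötzing and Palenta [KP16] showed that forbidding a learner to pass to an infinite proper subset of an earlier conjecture costs nothing. Forbidding it to pass to a finite proper subset leaves exactly the power of conservative learning, and so does forbidding overgeneralization. Doskoč and Kötzing [DK20] gave further normal forms. To our knowledge, it has not been determined *which* finite languages are an obstacle.

We study this question. Let $\mathcal E_S$ consist of the r.e. languages that are infinite or have cardinality in $S$. Since the result of Jain and Sharma is the case $S=\emptyset$, one may ask for which $S$ every identifiable subcollection of $\mathcal E_S$ is conservatively identifiable.

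Finite sets $S$ are easily accommodated, and one might expect every infinite $S$ to leave room for a diagonalization. This is not so. Consider an algorithm that, at each stage $n$, guesses an initial segment of the halting problem, and whose guesses converge to the truth. We show that $S$ can be accommodated if and only if some such algorithm guesses correctly at every stage $n\in S$. In one direction, the learner uses the size of a possible finite target to certify its own conjecture. In the other, the algorithm is extracted from the learner.

This yields the exact extent of the result among all recursively invariant domains (Theorem 8). We also find the boundary for indexed families (Theorem 12), show that the boundary for monotonically identifiable collections is different (Theorem 14), and give an exact criterion for decidable families of finite languages (Theorem 15).

Section 2 fixes notation. Section 3 defines the strategies and true stages. Section 4 contains the results, beginning with a summary in Figure 1.

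## 2 Preliminaries

### 2.1 Notation

For recursion theory we refer to [Rog67, Soa87]. We write $N$ for the natural numbers, $\subset$ for proper inclusion, and $[m,n]$ for $\{x\in N\mid m\le x\le n\}$. The letters $D,E,F$ denote finite sets, given by canonical indices. Finite objects are identified with their codes, and sets with their characteristic sequences.

Fix an acceptable programming system $\varphi$ with Blum complexity measure $\Phi$. Let $W_i$ be the domain of $\varphi_i$, and let $W_{i,s}=\{x<s\mid \Phi_i(x)<s\}$. Thus $\mathrm{card}(W_{i,s})\le s$. We call $i$ a *grammar* for $W_i$, and fix a canonical grammar for each finite set. The halting problem is $K=\{k\mid k\in W_k\}$, and $K_s=\{k\mid k\in W_{k,s}\}$.

The r.e. languages form $\mathcal E$, and the infinite ones form $\mathcal E_\infty$. For $S\subseteq N$,
$$\mathcal E_S=\mathcal E_\infty\cup\{D\mid \mathrm{card}(D)\in S\}.$$

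### 2.2 Language Learning

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. The first $t$ terms of a text $T$ form $T[t]$. The letters $\sigma,\tau,\rho$ denote finite sequences, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. A *machine* is a total recursive map from finite sequences to grammars.

**Definition 1** [Gol67] $\mathbf M$ *identifies* $L$ if, on every text $T$ for $L$, the sequence $\mathbf M(T[t])$ converges to a grammar for $L$. A collection is *identifiable*, or belongs to $\mathbf{TxtEx}$, if one machine identifies all its members.

**Definition 2** Let $\mathbf M$ be a machine.

(a) [BB75, Ful90] $\sigma$ is a *stabilizing sequence* on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ with content in $L$. It is a *locking sequence* on $L$ if, moreover, $W_{\mathbf M(\sigma)}=L$.

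(b) $\sigma$ is *stable* if $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ with content in $W_{\mathbf M(\sigma)}$.

**Lemma 1** [BB75] *A machine has a locking sequence on every language that it identifies.*

Locking sequences are stable. On an identified language, every stabilizing sequence is a locking sequence.

Instability is an r.e. property. We may therefore fix a one-one recursive function $\kappa$ such that, whenever $\varphi_e$ is a machine,
$$\kappa(e,\sigma)\in K\iff \sigma\text{ is not stable for }\varphi_e .$$

## 3 Strategies and True Stages

### 3.1 Strategies

A mind change $\mathbf M(T[t+1])\ne\mathbf M(T[t])$ is *unforced* if $\mathrm{content}(T[t+1])\subseteq W_{\mathbf M(T[t])}$.

**Definition 3** [Ang80, Wie90, Kap92] Let $\sigma\subseteq\tau$ range over sequences with content in $L$.

(a) $\mathbf M$ is *conservative* on $L$ if it makes no unforced mind change on any text for $L$.

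(b) $\mathbf M$ is *monotonic* on $L$ if always $W_{\mathbf M(\sigma)}\cap L\subseteq W_{\mathbf M(\tau)}$.

(c) $\mathbf M$ is *dual-monotonic* on $L$ if always $W_{\mathbf M(\tau)}-L\subseteq W_{\mathbf M(\sigma)}$.

A collection belongs to $\mathbf{CONSV}$, $\mathbf{MON}$ or $\mathbf{DMON}$ if it is identified by a machine with the corresponding property on each of its members.

We say that $\mathbf M$ *overgeneralizes* on $L$ at $\sigma$ if $\mathrm{content}(\sigma)\subseteq L\subset W_{\mathbf M(\sigma)}$. If $\mathbf M$ also identifies $L$, it must change its mind after $\sigma$ on any text for $L$ extending $\sigma$. The first such change is unforced.

*Remark:* The machines of [JS98] may begin by outputting $\bot$. Our constructions do not need this. Our lower bounds on conservative learning exhibit overgeneralization, so they apply to such machines when $\bot$ is read as a grammar for $\emptyset$.

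**Definition 4** A domain $\mathcal D\subseteq\mathcal E$ is *admissible* if every identifiable $\mathcal L\subseteq\mathcal D$ belongs to $\mathbf{CONSV}$.

In these terms, Jain and Sharma proved that $\mathcal E_\infty$ is admissible.

### 3.2 True Stages

**Definition 5** An *approximation* to $B\subseteq N$ is a recursive sequence $\alpha_0,\alpha_1,\ldots$ of finite binary strings such that, for each $k$, the bit $\alpha_n(k)$ is defined and equals $B(k)$ for all but finitely many $n$. Stage $n$ is *true* if $\alpha_n$ is an initial segment of $B$.

A set $S$ is a *true-stage set* if there is an approximation to $K$ for which every $n\in S$ is true.

**Lemma 2** *If $\alpha$ approximates $B$ and $C\le_T B$, then some approximation $\beta$ to $C$ is true at every stage at which $\alpha$ is true.*

PROOF. Run the reduction for $n$ steps on each input below $n$, using $\alpha_n$ as the oracle. Discard computations that query beyond $\alpha_n$. Let $\beta_n$ be the longest initial string of bits so obtained. Each genuine computation is reproduced for almost all $n$, and at a true stage only genuine computations occur. ∎

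The following examples use the nondeficiency stages of Dekker [Dek54] and the function of Radó [Rad62]. Let $\mathrm{BB}(j)$ be the longest finite running time, on blank tape, of a two-symbol Turing machine with at most $j$ states.

**Proposition 3**

*(a) Every infinite true-stage set computes $K$ and is hyperimmune.*

*(b) Let $b$ be a one-one recursive enumeration of $B$. The infinite co-r.e. set $S_b=\{n\mid(\forall m>n)[b(m)>b(n)]\}$ is a true-stage set if and only if $B$ is Turing complete.*

*(c) The range of $\mathrm{BB}$ is a true-stage set.*

*(d) If $S$ is a true-stage set and $g$ is recursive with $g(n)\ge n$, then $\bigcup_{n\in S}[n,g(n)]$ is a true-stage set.*

PROOF. (a) Let $\alpha$ be true on the infinite set $S$. To compute $K(k)$ from $S$, find $n\in S$ with $\alpha_n(k)$ defined.

If $S$ were not hyperimmune, there would be a recursive $g$ such that every interval $[n,g(n)]$ meets $S$. Search for such an interval on which all the bits $\alpha_m(k)$ are defined and equal. The search succeeds, and the common value is $K(k)$. This would decide $K$.

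(b) Let $\alpha_n$ be the first $b(n)$ bits of $\{b(0),\ldots,b(n)\}$. This approximates $B$ and is true on $S_b$. If $K\le_T B$, apply Lemma 2. The converse follows from (a), since $S_b\le_T B$.

(c) List the Turing machines in order of their number of states, and let $t_k\le\infty$ be the running time of the $k$th. The set $B=\{k\mid t_k<\infty\}$ is Turing complete.

Let the length of $\alpha_n$ be the least $k$ such that $t_k=n$ or $k=n$. Below this length, put $\alpha_n(i)=1$ exactly when $t_i\le n$. The lengths tend to infinity, so $\alpha$ approximates $B$.

Suppose $n=\mathrm{BB}(j)=t_k$, where machine $k$ has at most $j$ states. Then $|\alpha_n|\le k$, and every finite $t_i$ with $i<k$ is at most $n$. Hence $n$ is true. Apply Lemma 2.

(d) Let $\alpha$ be true on $S$. Let $\beta_m$ be the longest common initial segment of the strings $\alpha_n$ with $n\le m\le g(n)$. The least such $n$ tends to infinity with $m$, so $\beta$ approximates $K$. If one such $n$ belongs to $S$, then $\beta_m$ is an initial segment of $K$. ∎

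## 4 Results

Figure 1 displays three situations that arise within the domains $\mathcal E_S$. The last row is due to Jain and Sharma [JS98, Corollary 10].

| Permitted cardinalities $S$ | $\mathbf{MON}$ | $\mathbf{DMON}$ | $\mathbf{TxtEx}$ |
|---|---|---|---|
| any true-stage set | yes | yes | yes |
| the set of Theorem 14 | yes | no | no |
| $N$ | no | no | no |

Fig. 1: Is every subcollection of $\mathcal E_S$ in the given class conservatively identifiable? In the last two columns, the answer is "no" for every $S$ that is not a true-stage set.

All our positive results use one simulation. It builds on the procedure Proc of [JS98], which stops enumerating a conjecture once it finds a mind change inside it. We add a second reason for stopping, called a veto.

A *candidate* is a pair $c=(\sigma,E)$ with $\mathrm{content}(\sigma)\subseteq E$. A *veto* is a decidable relation $V(c,D,t)$ that remains true when $D$ is enlarged or $t$ is increased.

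**Lemma 4** *Let $\mathbf M$ identify $\mathcal L$, and let $V$ be a veto with the following properties.*

*(V1) If $c=(\sigma,E)$, if $L\in\mathcal L$ is finite with $E\subseteq L\subseteq W_{\mathbf M(\sigma),s}$, and if $V(c,L,s)$ is false, then $\sigma$ is stable.*

*(V2) For every infinite $L\in\mathcal L$ there is a candidate $c=(\sigma,E)$ such that $\sigma$ is a locking sequence on $L$, $E\subseteq L$, and $V(c,D,t)$ is false for all $D\subseteq L$ and all $t$.*

*Then $\mathcal L$ is identified by a machine that makes no unforced mind change on any text.*

PROOF. Say that $(D,t)$ *refutes* $c=(\sigma,E)$ if either $V(c,D,t)$ holds, or some $\tau\supseteq\sigma$ satisfies
$$|\tau|\le t,\qquad \mathrm{content}(\tau)\subseteq D,\qquad \mathbf M(\tau)\ne\mathbf M(\sigma).$$
Refutation is decidable and persists as $D$ and $t$ grow. Put
$$H_c=\bigcup\{W_{\mathbf M(\sigma),s}\mid (W_{\mathbf M(\sigma),s},s)\text{ does not refute }c\}.$$
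Let $H_c^t$ be the same union restricted to $s<t$. A grammar for $H_c$ and a canonical index for $H_c^t$ can be found effectively.

Say that $c$ *survives* $L$ if $E\subseteq L$ and no $(D,t)$ with $D\subseteq L$ refutes $c$. We need three facts.

(1) *If $(D,t)$ refutes $c$ and $D\not\subseteq H_c^t$, then $D\not\subseteq H_c$.*

Otherwise $D\subseteq W_{\mathbf M(\sigma),s}$ for some $s\ge t$ that contributes to $H_c$. But then $(W_{\mathbf M(\sigma),s},s)$ refutes $c$, a contradiction.

(2) *If $c$ survives $L\in\mathcal L$, then $H_c=L$.*

Here $\sigma$ is a stabilizing sequence on $L$, so $W_{\mathbf M(\sigma)}=L$. Thus every $s$ contributes to $H_c$.

(3) *If $L\in\mathcal L$ and $E\subseteq L\subseteq H_c$, then $H_c=L$.*

We may assume $H_c\neq\emptyset$. If $L$ is finite, it is contained in $W_{\mathbf M(\sigma),s}$ for some contributing $s$. Then $V(c,L,s)$ is false, and $\sigma$ is stable by (V1). If $L$ is infinite, infinitely many $s$ contribute. A witness to instability would exclude almost all $s$, so again $\sigma$ is stable.

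Now $\mathrm{content}(\sigma)\subseteq L\subseteq H_c\subseteq W_{\mathbf M(\sigma)}$. Hence $\sigma$ is a stabilizing sequence on $L$, and $W_{\mathbf M(\sigma)}=L$. This proves (3).

The new machine $\mathbf M'$ keeps a *state*. If the state is a finite set, $\mathbf M'$ outputs its canonical grammar. If the state is a candidate $c$, it outputs the grammar for $H_c$. The initial state is $\emptyset$.

> Begin {update on $T[t]$, for $t>0$}
>
> 1. Let $D=\mathrm{content}(T[t])$.
> 2. Let the *proposal* be the least candidate $(\sigma,E)$, with code at most $\mathrm{card}(D)$ and with $E\subseteq D$, that $(D,t)$ does not refute. If there is none, let the proposal be $D$.
> 3. **if** the state is a finite set $F$ with $D\not\subseteq F$, or is a candidate $c$ that $(D,t)$ refutes and for which $D\not\subseteq H_c^t$, **then** replace the state by the proposal.
>
> End

By (1), $\mathbf M'$ makes no unforced mind change.

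Let $T$ be a text for $L\in\mathcal L$. The proposals converge to the least candidate that survives $L$ and has code at most $\mathrm{card}(L)$, if there is one. For infinite $L$ there is one, by (V2). If there is none, the proposals converge to the finite set $L$. By (2), the limiting proposal describes $L$ in either case. So if a replacement occurs after the proposals have converged, $\mathbf M'$ becomes correct and never changes its mind again.

Otherwise, $\mathbf M'$ reaches a state that is never replaced.

- If this state is a finite set $F$, then $F\subseteq L$, and step 3 gives $L\subseteq F$.
- If it is a candidate that survives $L$, apply (2).
- If it is any other candidate $c=(\sigma,E)$, then $E\subseteq L$ and $c$ is refuted at almost every step. Step 3 gives $L\subseteq H_c$, and (3) applies.

Thus $\mathbf M'$ identifies $L$. ∎

**Theorem 5** *If $S$ is a true-stage set, then $\mathcal E_S$ is admissible.*

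PROOF. Let $\alpha$ be an approximation to $K$ that is true on $S$. Let $\mathbf M=\varphi_e$ identify $\mathcal L\subseteq\mathcal E_S$. For $c=(\sigma,E)$, let $V(c,D,t)$ hold if $\alpha_n(\kappa(e,\sigma))$ is undefined or equal to $1$ for some $n\in[\mathrm{card}(E),\mathrm{card}(D)]$.

Under the hypothesis of (V1), we have $\alpha_{\mathrm{card}(L)}(\kappa(e,\sigma))=0$. Since $\mathrm{card}(L)\in S$, this bit is correct, and $\sigma$ is stable.

For (V2), take a locking sequence $\sigma$ on $L$. Then $\kappa(e,\sigma)\notin K$, so $\alpha_n(\kappa(e,\sigma))=0$ for all large $n$. Any sufficiently large $E$ with $\mathrm{content}(\sigma)\subseteq E\subseteq L$ will do. Now apply Lemma 4. ∎

We turn to the matching lower bound. The next lemma converts a machine that avoids overgeneralization into an approximation to $K$.

**Lemma 6** *Let $T_k$, for $k\ge k_0$, be uniformly recursive texts for infinite languages. Let $\sigma_{k,n}$ be the shortest initial segment of $T_k$ whose content has $n$ elements. Suppose $\mathbf M$ identifies $\mathrm{content}(T_k)$ whenever $k\notin K$.*

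*If $S$ is not a true-stage set, then there are $k\in K$ and $n\in S$ such that $k_0\le k<n$ and*
$$\mathrm{content}(\sigma_{k,n})\subset W_{\mathbf M(\sigma_{k,n})}.$$

PROOF. We define $v(k,n)\in\{0,1,?\}$ for $k<n$. For $k<k_0$, put $v(k,n)=K(k)$, using a finite table. For $k\ge k_0$ with $k\in K_n$, put $v(k,n)=1$. In the remaining cases, search in parallel for confirmation of three r.e. conditions:

(i) $k\in K$;

(ii) $\mathrm{content}(\sigma_{k,n})\subset W_{\mathbf M(\sigma_{k,n})}$;

(iii) $\mathbf M$ changes its mind on $T_k$ after $\sigma_{k,n}$.

Let $v(k,n)$ be $1$, $0$ or $?$ according as (i), (ii) or (iii) is confirmed first. The search halts. Indeed, if (i) and (iii) fail, then $\mathbf M(\sigma_{k,n})$ is a grammar for the infinite language $\mathrm{content}(T_k)$, so (ii) holds.

If $k\in K$, then $v(k,n)=1$ for all large $n$. If $k\ge k_0$ and $k\notin K$, then (i) fails, and (iii) fails for all large $n$. Hence $v(k,n)$ converges to $K(k)$ for every $k$.

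Let $\alpha_n$ be the longest initial segment of $v(0,n)\cdots v(n-1,n)$ that contains no $?$. This is an approximation to $K$, so some $n\in S$ is not true for it. A wrong bit of $\alpha_n$ can only be a $0$ obtained from (ii) at some $k\in K$. These $k$ and $n$ are as required. ∎

Let $A\ne N$ be an infinite r.e. language. Fix $z\notin A$ and a one-one recursive enumeration $x_0,x_1,\ldots$ of $A$. Effectively in $k$, choose a permutation $\pi_k$ of $N$ that moves only finitely many numbers, sends $x_i$ to $i$ for $i<k$, and sends $z$ to $k$. The least number missing from $A_k=\pi_k(A)$ is then $k$. Define
$$\mathcal L(A,S)=\{A_k\mid k\notin K\}\ \cup\ \{D\mid \mathrm{card}(D)\in S\ \wedge\ \min(N-D)\in K\}.$$

**Theorem 7** *$\mathcal L(A,S)$ is identifiable. If $S$ is not a true-stage set, then for every machine $\mathbf M$ identifying $\mathcal L(A,S)$ and every $q$, there is a text for a finite member of $\mathcal L(A,S)$ on which $\mathbf M$ makes more than $q$ unforced mind changes.*

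PROOF. To identify the collection, on input $\sigma$ let $k=\min(N-\mathrm{content}(\sigma))$. Conjecture $\mathrm{content}(\sigma)$ if $k\in K_{|\sigma|}$, and $A_k$ otherwise.

For the lower bound, let $\rho$ be any finite sequence, and let $k_0$ exceed all numbers in it. For $k\ge k_0$, let $T_k$ consist of $\rho$ followed by $\pi_k(x_0),\pi_k(x_1),\ldots$. This is a text for $A_k$.

Take $k$ and $n$ from Lemma 6, and put $D=\mathrm{content}(\sigma_{k,n})$. Since $n>k\ge k_0$, the sequence $\sigma_{k,n}$ extends $\rho$, and $\min(N-D)=k$. Thus $D\in\mathcal L(A,S)$, and $\mathbf M$ overgeneralizes on $D$ at $\sigma_{k,n}$.

Consequently, every $\rho$ has an extension whose content is a finite member of the collection and along which $\mathbf M$ makes a further unforced mind change. Apply this $q+1$ times and complete the resulting sequence to a text. ∎

A domain is *recursively invariant* if it is closed under recursive permutations of $N$. We can now list all recursively invariant properties that may replace "infinite" in the theorem of Jain and Sharma.

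**Theorem 8** *Let $\mathcal D\subseteq\mathcal E$ be recursively invariant, and let $S$ be the set of cardinalities of its finite members. The following are equivalent.*

*(a) $\mathcal D$ is admissible.*

*(b) Every identifiable $\mathcal L\subseteq\mathcal D$ is identified by a machine whose number of unforced mind changes, on texts for members of $\mathcal L$, is bounded by a constant.*

*(c) $S$ is a true-stage set, or $\mathcal D$ has no infinite member other than $N$.*

*In particular, $\mathcal E_S$ is admissible if and only if $S$ is a true-stage set.*

PROOF. Clearly (a) implies (b). If (c) fails, take an infinite $A\in\mathcal D$ with $A\ne N$. Invariance gives $\mathcal L(A,S)\subseteq\mathcal D$, so (b) fails by Theorem 7.

Assume (c). If $S$ is a true-stage set, apply Theorem 5, since $\mathcal D\subseteq\mathcal E_S$. Otherwise, let $\mathbf M$ identify $\mathcal L\subseteq\mathcal D$. If $N\notin\mathcal L$, it suffices to conjecture the content of the input. If $N\in\mathcal L$, fix a locking sequence $\sigma^*$ on $N$ and apply Lemma 4 with the veto "$\sigma\ne\sigma^*$". ∎

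**Corollary 9**

*(a) If $S$ has an infinite r.e. subset, then $\mathcal E_S$ is not admissible.*

*(b) If $S$ is the range of $\mathrm{BB}$, then $\mathcal E_S$ is admissible.*

*(c) $\mathcal E_S$ is admissible for some co-r.e. set $S$ of upper density $1$.*

*(d) For every function $f$, there is a set $S=\{s_0<s_1<\cdots\}$ with $s_{i+1}>f(s_i)$ such that $\mathcal E_S$ is not admissible.*

PROOF. Parts (a) and (b) follow from Proposition 3(a) and (c). For (c), take $\bigcup_{n\in S_b}[n,n^2]$, where $b$ is a one-one recursive enumeration of $K$.

For (d), there are countably many approximations to $K$. By Proposition 3(a), each has infinitely many stages that are not true. Choose $s_i$ to be a sufficiently large such stage for the $i$th approximation. ∎

**Corollary 10** *$\mathcal E_S$ has a subcollection in $\mathbf{DMON}-\mathbf{CONSV}$ if and only if $S$ is not a true-stage set.*

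PROOF. One direction is Theorem 5. For the other, put $C_k=\{\langle k,x\rangle\mid x\in N\}$ and consider
$$\{C_k\mid k\notin K\}\cup\{D\mid \mathrm{card}(D)\in S\ \wedge\ (\exists k\in K)[\emptyset\ne D\subseteq C_k]\}.$$
A dual-monotonic learner conjectures $N$ until a datum reveals $k$. It then conjectures $C_k$ until $k$ appears in $K$, and the content of its input thereafter. By Lemma 6, every machine that identifies the collection overgeneralizes on one of its members. ∎

The route through total set-driven machines does not give Theorem 5 for any infinite $S$.

**Proposition 11** *If $S$ is infinite, some identifiable subcollection of $\mathcal E_S$ is identified by no total set-driven machine.*

PROOF. Let $A,B$ be disjoint, recursively inseparable r.e. sets. Take $A$ together with all $D$ such that $\mathrm{card}(D)\in S$ and $D\cap B\neq\emptyset$. To identify this collection, conjecture $A$ until some datum is enumerated into $B$, and the content of the input thereafter.

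Suppose a total set-driven $\mathbf M$ identifies it. Choose $E\subseteq A$ that contains the content of a locking sequence on $A$ and has $\mathrm{card}(E)+1\in S$. Then the recursive set $\{x\mid\mathbf M(E\cup\{x\})=\mathbf M(E)\}$ contains $A$ and is disjoint from $B$, a contradiction. ∎

We next consider *indexed families*, that is, collections that have a uniformly decidable enumeration. Conjectures remain arbitrary grammars.

**Theorem 12** *Every identifiable indexed family contained in $\mathcal E_S$ belongs to $\mathbf{CONSV}$ if and only if every $\Sigma_2$ subset of $S$ is a true-stage set.*

PROOF. The cardinalities of the finite members of an indexed family form a $\Sigma_2$ set. So the condition is sufficient, by Theorem 5.

Conversely, let $S'\subseteq S$ be a $\Sigma_2$ set that is not a true-stage set. Put $\mathcal L=\mathcal L(N-\{0\},S')$. Let $L_0,L_1,\ldots$ canonically list the finite sets and the sets $N-\{k\}$. There is a recursive predicate $P$ with
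$$L_i\in\mathcal L\iff(\exists y)(\forall z)P(i,y,z).$$
Define
$$L'_{i,y}=\{2x\mid x\in L_i\wedge(\forall z\le x)P(i,y,z)\}\cup\{2x+1\mid(\exists z\le x)\neg P(i,y,z)\}.$$
This indexed family contains the double $\{2x\mid x\in L\}$ of every $L\in\mathcal L$. Each other member consists of finitely many even numbers and all odd numbers from some point on. So the family lies in $\mathcal E_S$.

To identify it, simulate a learner for $\mathcal L$ while the data are even. Once an odd number occurs, conjecture the even data together with all odd numbers from the least odd datum on.

A conservative learner for the family would never overgeneralize on its members. Doubling its input and replacing each conjectured language $W$ by $\{x\mid 2x\in W\}$ would give a learner for $\mathcal L$ that never overgeneralizes on $\mathcal L$. The proof of Theorem 7 excludes this. ∎

Corollary 10 becomes false if $\mathbf{DMON}$ is replaced by $\mathbf{MON}$. The reason is that, for a suitable veto, a conjecture of a monotonic learner endangers only one interval of cardinalities. The next lemma shows that such intervals can be deleted without leaving a true-stage set.

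**Lemma 13** *There is a recursive function $r$ for which the sets $R_k=\{n\mid r(n)\le k\}$ satisfy the following.*

*(a) Each $R_k$ is finite and nonempty.*

*(b) If $k\in K$, then $k\in K_n$ for some $n\in R_k$.*

*(c) Suppose each $X_k$ is empty or is contained in an interval that is disjoint from $R_k$ and lies below $\max(R_k)$. Then $N-\bigcup_kX_k$ is not a true-stage set.*

PROOF. We define $r$ by *issuing* its values in order. The number issued at *position* $n$ is $r(n)$. We also enumerate an auxiliary set $B$.

At stage $s$, issue $s$, then issue each number that has newly entered $K_s$, and then run one step of each of the processes $0,\ldots,s$. Numbers issued at stage $s$ have positions at least $s$, so (b) holds.

Process $i$ chooses a fresh number $x$ and calls $\mathrm{Test}(i)$. If the call returns, it enumerates $x$ into $B$. Whenever a number less than $i$ is issued, process $i$ starts again with a fresh $x$. Its subroutine is as follows.

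> Begin {$\mathrm{Test}(l)$}
>
> 1. Issue $l$, and let $n$ be its position.
> 2. Wait for $\varphi_i(n)$ to converge, and read the value as a binary string.
> 3. **if** bit $x$ of this string is defined and equals $0$, **then** return.
> 4. Call $\mathrm{Test}(l+1)$. Issue $l$. Call $\mathrm{Test}(l+1)$ again. Return.
>
> End

One run of process $i$ issues only numbers $l\ge i$, each at most $2^{l-i+1}$ times. If the numbers below $l$ are issued finitely often, then processes $0,\ldots,l$ have finitely many runs, and so $l$ is issued finitely often. Induction gives (a).

Suppose (c) fails. Since $B\le_TK$, Lemma 2 gives an approximation $\varphi_i$ to $B$ that is true at every stage outside $\bigcup_kX_k$. Consider the last run of process $i$, with its number $x$.

The call $\mathrm{Test}(i)$ in this run returns. Otherwise $x\notin B$, so bit $x$ of $\varphi_i(n)$ is $0$ for almost all $n$. Only finitely many calls would then reach step 4, and $\mathrm{Test}(i)$ would return after all. Hence $x\in B$.

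Say that a call $\mathrm{Test}(l)$ in this run is *clear* if no position filled during it belongs to $\bigcup_{k<l}X_k$. The initial call is clear, because it begins after the last issue of a number below $i$. If a clear call $\mathrm{Test}(l)$ reaches step 4, its two subcalls are separated by a position in $R_l$. The set $X_l$ lies on one side of that position, so at least one subcall is clear.

Descending in this way, we reach a clear call $\mathrm{Test}(l)$ that returns in step 3. Its position $n$ lies outside $X_k$ for $k<l$, since the call is clear. It lies outside $X_k$ for $k\ge l$, since $n\in R_k$. Thus $n$ is a true stage. But bit $x$ of $\varphi_i(n)$ is $0$, while $x\in B$, a contradiction. ∎

**Theorem 14** *There is a set $S$ such that $\mathcal E_S$ is not admissible, but every $\mathcal L\subseteq\mathcal E_S$ in $\mathbf{MON}$ belongs to $\mathbf{CONSV}$.*

PROOF. Take the sets $R_k$ from Lemma 13. Suppose $k=\kappa(e,\sigma)\in K$, where $\mathbf M=\varphi_e$ is total. Call a finite language $L$ *exposed* for $k$ if $\mathbf M$ identifies $L$, is monotonic on $L$, and there are $E$ and $s$ such that
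$$\mathrm{content}(\sigma)\cup W_{\mathbf M(\sigma),\mathrm{card}(E)}\subseteq E\subseteq L\subseteq W_{\mathbf M(\sigma),s},$$
$$[\mathrm{card}(E),s]\cap R_k=\emptyset,\qquad k\notin K_s .$$
Let $X_k$ be the set of cardinalities of the languages exposed for $k$. For all other $k$, let $X_k=\emptyset$. Put $S=N-\bigcup_kX_k$.

We check the hypothesis of Lemma 13(c). For an exposed $L$ we have $\mathrm{card}(E)\le\mathrm{card}(L)\le s$, so $\mathrm{card}(L)\notin R_k$. Also $s<\max(R_k)$, by Lemma 13(b).

Suppose $L$ and $L'$ are exposed for $k$, with witnesses $E,s$ and $E',s'$, and that $\mathrm{card}(L)<n<\mathrm{card}(L')$ for some $n\in R_k$. Then $s<n<\mathrm{card}(E')$, and so
$$L\subseteq W_{\mathbf M(\sigma),s}\subseteq W_{\mathbf M(\sigma),\mathrm{card}(E')}\subseteq L'\subseteq W_{\mathbf M(\sigma)}.$$
Extend $\sigma$, with data from $L$, to a sequence $\tau$ with $W_{\mathbf M(\tau)}=L$. Between $\sigma$ and $\tau$, the machine drops the nonempty set $L'-L$. This contradicts its monotonicity on $L'$.

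Lemma 13(c) therefore applies. By Theorem 8, $\mathcal E_S$ is not admissible.

Now let $\mathbf M=\varphi_e$ identify $\mathcal L\subseteq\mathcal E_S$ monotonically. For $c=(\sigma,E)$ and $k=\kappa(e,\sigma)$, let $V(c,D,t)$ hold if
$$W_{\mathbf M(\sigma),\mathrm{card}(E)}\not\subseteq E,\quad\text{or}\quad[\mathrm{card}(E),t]\cap R_k\ne\emptyset,\quad\text{or}\quad k\in K_t .$$
This is a veto. A counterexample $L$ to (V1) would be exposed for $k$, contrary to $\mathrm{card}(L)\in S$.

For (V2), take a locking sequence $\sigma$ on the infinite language $L$, so that $k\notin K$. Choose $m>\max(R_k)$ with $\mathrm{content}(\sigma)\subseteq W_{\mathbf M(\sigma),m}$. Enlarge $W_{\mathbf M(\sigma),m}$ to a set $E\subseteq L$ with exactly $m$ elements. The candidate $(\sigma,E)$ is never vetoed. By Lemma 4, $\mathcal L\in\mathbf{CONSV}$. ∎

Finally, we drop invariance and admit a decidable family $\mathcal F$ of finite sets. Call an infinite r.e. language $L$ a *limit point* of $\mathcal F$ if, for every finite $E\subseteq L$, some $F\in\mathcal F$ satisfies $E\subseteq F\subseteq L$. In the terminology of [Ang80], $L$ has no tell-tale with respect to $\mathcal F$.

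**Theorem 15** *Let $\mathcal F$ be a family of finite sets whose set of canonical indices is decidable. Then $\mathcal E_\infty\cup\mathcal F$ is admissible if and only if no machine identifies infinitely many limit points of $\mathcal F$.*

PROOF. Assume the condition, and let $\mathbf M$ identify $\mathcal L\subseteq\mathcal E_\infty\cup\mathcal F$. Let the finite set $Z$ consist of one locking sequence on each limit point in $\mathcal L$. Let $V((\sigma,E),D,t)$ hold if $\sigma\notin Z$ and some $F\in\mathcal F$ satisfies $E\subseteq F\subseteq D$.

The hypothesis of (V1) forces $\sigma\in Z$, so $\sigma$ is stable. For (V2), if $L$ is a limit point, use its locking sequence in $Z$. Otherwise, use any locking sequence and a set $E$ so large that no member of $\mathcal F$ lies between $E$ and $L$. Lemma 4 gives $\mathcal L\in\mathbf{CONSV}$.

Conversely, let $\mathbf M$ identify an infinite collection $\mathcal I$ of limit points. For $L\in\mathcal I$, let $\sigma_L$ be the least stabilizing sequence for $\mathbf M$ on $L$. Distinct languages have distinct $\sigma_L$.

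For each $\sigma$ and each $j$ at most the code of $\sigma$, search for $F\in\mathcal F$ and $\rho$ such that

(i) $\mathrm{content}(\sigma)\subseteq F\subseteq W_{\mathbf M(\sigma)}$;

(ii) no sequence with smaller code than $\sigma$ is a stabilizing sequence for $\mathbf M$ on $F$;

(iii) $\varphi_j(\rho)$ converges and $\mathrm{content}(\rho)\subseteq F\subset W_{\varphi_j(\rho)}$.

These conditions are r.e. Let $F(\sigma,j)$ be the first $F$ found, if any. Let $\mathcal L$ consist of $\mathcal I$ and all the sets $F(\sigma_L,j)$, with $L\in\mathcal I$, that are defined. By (i) and (ii), $\sigma_L$ is also the least stabilizing sequence on $F(\sigma_L,j)$.

The following machine identifies $\mathcal L$. At time $t$, with data $D$, it finds the least $\sigma$ with content in $D$ such that $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ of length at most $t$ with content in $D$. If one of the searches for this $\sigma$ has produced $D$ within $t$ steps, it conjectures $D$. Otherwise it outputs $\mathbf M(\sigma)$.

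On a text for $L\in\mathcal I$ or for $F(\sigma_L,j)$, the sequence found converges to $\sigma_L$. In the first case, the data eventually outgrow the finitely many sets produced for $\sigma_L$. In the second case, the target is eventually produced. The limiting conjecture is correct in both cases.

Now let $\varphi_j$ be any machine that identifies $\mathcal L$. Choose $L\in\mathcal I$ such that the code of $\sigma_L$ is at least $j$. Let $\rho$ be a locking sequence for $\varphi_j$ on $L$. Choose a finite $E\subseteq L$ containing the contents of $\sigma_L$ and $\rho$. For each sequence with content in $L$ and smaller code than $\sigma_L$, add to $E$ the content of an extension within $L$ on which $\mathbf M$ changes its mind.

Since $L$ is a limit point, some $F\in\mathcal F$ lies between $E$ and $L$, and it satisfies (i)–(iii). Hence $F(\sigma_L,j)$ is defined. By (iii), $\varphi_j$ overgeneralizes on this member of $\mathcal L$. Thus $\mathcal L\notin\mathbf{CONSV}$. ∎

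For example, one may admit all initial segments of $N$, or all nonempty $D$ with $\mathrm{card}(D)\le\min(D)$. One may not admit all finite intervals.

*Remark:* "Decidable" cannot be weakened to "co-r.e." in Theorem 15. For the set $S$ of Corollary 9(c), the family $\{D\mid\mathrm{card}(D)\in S\}$ may be admitted, although every infinite r.e. language is one of its limit points.

Nor can the criterion be simplified to having finitely many limit points.

**Theorem 16** *There is a decidable family $\mathcal F$ of finite sets, with infinitely many limit points, such that $\mathcal E_\infty\cup\mathcal F$ is admissible.*

PROOF. Fix a recursive enumeration $\mathbf M_0,\mathbf M_1,\ldots$ of machines such that every identifiable collection is identified by one of them [JS98, Proposition 5]. For a finite or infinite binary sequence $\eta$, put $G_j(\eta)=\{\langle j,x,\eta(x)\rangle\mid x<|\eta|\}$.

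We construct uniformly decidable infinite binary trees $U_j$. Each has finitely many infinite paths, and no $\mathbf M_e$ with $e\le j$ identifies $G_j(f)$ for any path $f$ of $U_j$.

This suffices. The paths are isolated, hence recursive. The limit points of $\mathcal F=\{G_j(\eta)\mid j\in N,\ \eta\in U_j\}$ are therefore exactly the languages $G_j(f)$, where $f$ is a path of $U_j$. Each $\mathbf M_e$ identifies finitely many of them, and Theorem 15 applies.

Fix $j$. Write $\mathbf M_e(\eta)$ for the conjecture on $G_j(\eta)$ listed in order of $x$. We use an auxiliary complete binary tree with $j+1$ levels of inner nodes. Every node carries a string. Every inner node also carries a number $e\le j$, and each number occurs once on each branch.

To *plant* a string $\lambda$ and a list of numbers at a node $p$, give the string $\lambda u$ to the descendant of $p$ with relative address $u$. Give the numbers of the list to the successive inner levels of the subtree at $p$. Initially, plant the empty string and the list $0,\ldots,j$ at the root.

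At stage $s$, an inner node carrying $\eta$ and $e$ is *challenged* by the string $\lambda$ of a leaf below it if
$$\mathbf M_e(\lambda)\ne\mathbf M_e(\eta)\quad\text{or}\quad\langle j,|\eta|,1-\lambda(|\eta|)\rangle\in W_{\mathbf M_e(\eta),s}.$$
At every challenged node with no challenged proper ancestor, plant one such $\lambda$. Use the numbers already in its subtree, listed in cyclic order starting with the one after $e$. Then append zeros to the leaf strings until all have length greater than $s$.

Let $\eta\in U_j$ if $\eta$ is an initial segment of a leaf string at the end of stage $|\eta|$. Every leaf string extends one from the previous stage. So $U_j$ is a decidable infinite tree with at most $2^{j+1}$ strings of each length. Each of its paths extends one leaf string at every stage.

Fix a path $f$ and a number $e\le j$. Starting at the root, we descend the auxiliary tree. At the current node $p$, the following hold from some stage on: nothing is planted at a proper ancestor of $p$, and the subtree at $p$ contains both the number $e$ and the leaf that $f$ extends.

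*Case 1:* Strings are planted at $p$ infinitely often.

By the cyclic order, infinitely many of these plantings occur while $p$ carries $e$. The corresponding strings $\eta\subset\lambda$ are arbitrarily long initial segments of $f$. So, along $f$, the machine $\mathbf M_e$ changes its mind or makes a wrong conjecture arbitrarily late.

*Case 2:* Eventually $p$ carries fixed $\eta$ and $e'$ and is never challenged.

If $e'\ne e$, descend to the child in direction $f(|\eta|)$. If $e'=e$, then $\mathbf M_e(\eta)$ is output infinitely often along $f$. Since $p$ has leaves on both sides, $W_{\mathbf M_e(\eta)}$ contains neither $\langle j,|\eta|,0\rangle$ nor $\langle j,|\eta|,1\rangle$. So this conjecture is wrong.

The descent ends, because $e$ occurs on every branch. Hence $\mathbf M_e$ does not identify $G_j(f)$. ∎

We have not determined exactly which domains $\mathcal E_S$ have a subcollection in $\mathbf{MON}-\mathbf{CONSV}$. Theorem 14 shows that the answer differs from that of Corollary 10.

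## 5 Acknowledgements

The question studied here comes from Corollary 20 of Jain and Sharma [JS98] and the remark preceding it. The truncated conjectures in Lemma 4, and the device in Theorem 15 of adding a finite language once a learner overshoots it, are adapted from their proofs. Separating conservative from unrestricted learning by an undecidable event goes back to Angluin [Ang80]. The search for a least stabilizing sequence follows Blum and Blum [BB75] and Fulk [Ful90]. True stages originate with Dekker [Dek54]; see also [Soa87]. The challenges in Theorem 16 use the familiar method of forcing a mind change or an error, as in Case and Smith [CS83].
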